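# INFINITE-HORIZON PONTRYAGIN PRINCIPLES FOR DIFFERENCE INEQUATIONS BY A SINGLE SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Blot's weak Pontryagin principle for infinite-horizon problems governed by a difference inequation. The assumptions are the original ones: a locally Lipschitzian and Clarke-regular criterion, a strictly differentiable vector field, and a positivity condition. All the adjoint variables come from one separation in a space of sequences. No multiplier rule, bound on multipliers or extraction of subsequences is needed. The same argument gives Blot's strong principle under differentiability in the state, positivity and Michel's condition. His strong principle under partial surjectivity is false as printed. We give two counterexamples and prove a corrected version; for difference equations, that proof uses Brouwer's theorem and compactness.

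*Mathematics Subject Classification.* 49K21, 93C55, 46A22.

*Key words and phrases.* Pontryagin principle, discrete time, infinite horizon, difference inequation, separation of convex sets.

## 1. Introduction

The purpose of this paper is to simplify the proofs of the Pontryagin principles of Blot [4]. They concern the maximization of $\sum_{t\ge0}f_t^0(x_t,u_t)$, in the ordinary sense or in an overtaking sense, subject to $x_{t+1}\le f_t(x_t,u_t)$ or to $x_{t+1}=f_t(x_t,u_t)$. Optimal growth theory is the usual source of these problems. The principles are stated in terms of the pre-Hamiltonian
$$H_t(x,u,\lambda^0,p):=\lambda^0f_t^0(x,u)+\langle p,f_t(x,u)\rangle .$$
A *strong* principle says that the optimal control maximizes $H_t$, and a *weak* one gives a first-order condition instead. The central result of [4] is its Theorem 4.1, a nonsmooth weak principle in which $D_xf_t$ satisfies a positivity condition and may be singular.

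The proof in [4] follows the method of Blot and Chebbi [5]. Clarke's multiplier rule is applied at each finite horizon. The multipliers are then normalized, bounded independently of the horizon, and made to converge by a diagonal extraction, together with the subgradients that come with them. The same scheme, with various multiplier rules, is developed in [7], [8] and [2]. The shortest treatment of the positivity condition that we know is that of Blot and Ngo [8, Theorem 3.2]. It concerns Gâteaux differentiable data and interior controls, and it still uses a multiplier rule, bounds and a diagonal extraction. Other approaches work with bounded processes [6], or assume the convergence of a series of derivatives [1], [10]. No such assumption is made in [4].

Our method is as follows. The first-order variations of the gain and of the state that can be reached at time $t$ with some slack form an open convex set $O_t$. Optimality implies $0\notin O_t$. Positivity implies that the linearized system maps $O_t$ into $O_{t+1}$. Hence the linearized trajectories that eventually lie in the sets $O_t$ form an algebraically open convex set which misses the origin. A linear form that is negative on this set gives the whole adjoint sequence. The nontriviality of the multipliers, which is the main difficulty in [4], is automatic because the separation is strict.

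Several ingredients are borrowed. Separating reachable sets of the linearized system, with Brouwer's theorem in the case of equations, is classical in finite horizon; see Halkin [11]. Remark 2.1 is the splicing argument of [5]. Fixing a subgradient in advance is the idea behind Mordukhovich's upper subdifferential conditions [13]. Range conditions that combine state and control variations, like (2) below, appear in [2]. What we have not found in earlier work is the use of the invariance of the sets $O_t$ to handle all dates by one separation.

Section 2 fixes the notation, and Section 3 contains the separation argument. Sections 4 and 5 deduce Theorems 4.1 and 5.1 of [4] with no additional assumption. Section 6, on which nothing else depends, corrects and proves Theorem 6.2 of [4].

## 2. The setting

We write $N=\{0,1,\dots\}$ and $N_*=N\setminus\{0\}$. Vectors are ordered coordinatewise, and $z\ll z'$ means strict inequality in every coordinate. Linear forms are written as row vectors.

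The data are nonempty open sets $X_t\subset R^n$, arbitrary nonempty sets $U_t\subset R^m$, a point $\eta\in X_0$, and maps
$$F_t=(f_t^0,f_t):X_t\times U_t\to R\times X_{t+1},\qquad t\in N.$$
A process is a sequence of pairs $(x_t,u_t)\in X_t\times U_t$ with $x_0=\eta$. It belongs to $\mathrm{Iad}(\eta)$ if $x_{t+1}\le f_t(x_t,u_t)$ for all $t$, and to $\mathrm{Adm}(\eta)$ if equality always holds. In either class, a process $(\hat x_t,\hat u_t)_t$ may be optimal in three senses.

- **(I):** The series $\sum_tf_t^0(\hat x_t,\hat u_t)$ converges, and its sum is maximal among the processes of the class whose series converges.
- **(II):** $\liminf_{h\to\infty}\sum_{t=0}^h\big(f_t^0(\hat x_t,\hat u_t)-f_t^0(x_t,u_t)\big)\ge0$ for every process of the class.
- **(III):** The same inequality holds with $\limsup$.

We say that the process *solves* $(\mathcal Q)$ if it is optimal in $\mathrm{Iad}(\eta)$ in at least one of these senses, and that it *solves* $(\mathcal P)$ if the same is true in $\mathrm{Adm}(\eta)$. This covers the six problems of [4]. Optimality is used only through the following remark.

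**Remark 2.1.** Let $(\hat x_t,\hat u_t)_t$ solve $(\mathcal Q)$ or $(\mathcal P)$. If a finite path obeys the corresponding dynamics and goes from $x_0=\eta$ to $x_h=\hat x_h$, then
$$\sum_{t<h}f_t^0(x_t,u_t)\le\sum_{t<h}f_t^0(\hat x_t,\hat u_t).$$
Otherwise, continue the path by $(\hat x_t,\hat u_t)_{t\ge h}$. The partial sums of the new process eventually exceed the optimal ones by a positive constant, which contradicts each of (I), (II), (III).

## 3. One separation for all dates

We use the Hahn–Banach theorem in the following form [3, Chapter II, Section 1]. Let $C$ be a nonempty convex subset of a real vector space $E$, with $0\notin C$. Suppose that $C$ is algebraically open, that is, for $c\in C$ and $w\in E$ we have $c+sw\in C$ when $|s|$ is small. Then some linear form on $E$ is strictly negative on $C$.

**Lemma 3.1.** *For $t\in N_*$, let $O_t\subset R^d$ be nonempty, open and convex, with $0\notin O_t$. Let $M_t:R^d\to R^d$ be linear maps with $M_tO_t\subset O_{t+1}$. Then there are linear forms $q_t$ such that $q_t=q_{t+1}M_t$ and $q_t<0$ on $O_t$, for all $t\in N_*$.*

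*Proof.* Let $E$ be the vector space of sequences $(z_t)_{t\ge1}$ in $R^d$ such that $z_{t+1}=M_tz_t$ for all large $t$. Put
$$C:=\{(z_t)_t\in E:\ z_t\in O_t\text{ for all large }t\}.$$
This set is nonempty and convex, and $0\notin C$. Given $c\in C$ and $w\in E$, take a date $t$ with $c_t\in O_t$ from which both sequences obey the recursion. For small $|s|$ we have $c_t+sw_t\in O_t$, and this propagates to all later dates. So $C$ is algebraically open, and there is a linear form $\Lambda$ on $E$ with $\Lambda<0$ on $C$.

Let $[z]_t\in E$ be the sequence that is zero before $t$, equals $z$ at $t$, and obeys the recursion from then on. Define $q_t(z):=\Lambda([z]_t)$. If $z\in O_t$, then $[z]_t\in C$, so $q_t(z)<0$.

For any $z$, the sequence $w=[z]_t-[M_tz]_{t+1}$ is eventually zero. Hence $c+Rw\subset C$ for $c\in C$. Since $\Lambda$ is negative on this whole line, $\Lambda(w)=0$. This says that $q_t=q_{t+1}M_t$. □

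Now fix a process $(\hat x_t,\hat u_t)_t$. For each $t\in N$, let $a_t\in R^{n*}$, let $A_t$ be an $n\times n$ matrix, and let $K_t\subset R\times R^n$ be a convex cone containing $0$. We write its elements as $k=(k^0,k')$; they represent the first-order effects of changing the control. We consider two conditions.

- **(1):** For all $t\in N$, $y\in R^n$ and $k\in K_t$, there are controls $u_\varepsilon\in U_t$ such that, as $\varepsilon\to0+$,
$$F_t(\hat x_t+\varepsilon y,u_\varepsilon)\ge F_t(\hat x_t,\hat u_t)+\varepsilon\big((a_ty,A_ty)+k\big)+o(\varepsilon).$$
- **(2):** For all $t\in N_*$, there are $y\in R^n$ and $k\in K_t$ with $A_ty+k'\gg0$.

**Theorem 3.2.** *Suppose that $(\hat x_t,\hat u_t)_t$ solves $(\mathcal Q)$ and that (1) and (2) hold. Then there are $\lambda^0\ge0$ and linear forms $p_t\ge0$ $(t\in N_*)$, with $(\lambda^0,p_1)\neq0$, such that*
$$p_t=\lambda^0a_t+p_{t+1}A_t\quad(t\in N_*),\qquad \lambda^0k^0+p_{t+1}k'\le0\quad(t\in N,\ k\in K_t).$$

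*Proof.* On $R\times R^n$, define $M_t(r,y):=(r+a_ty,A_ty)$. Put $O_0:=\{0\}$ and
$$O_{t+1}:=\{z':\ z'\ll M_tz+k\text{ for some }z\in O_t,\ k\in K_t\}.$$
For $t\ge1$ the set $O_t$ is nonempty, open and convex. We check the other two hypotheses of Lemma 3.1.

*Optimality gives $0\notin O_h$ for $h\ge1$.* Otherwise there are $z_t=(r_t,y_t)$ and $k_t\in K_t$ with $z_0=z_h=0$ and $z_{t+1}\ll M_tz_t+k_t$ for $t<h$. Put $x_t:=\hat x_t+\varepsilon y_t$. For small $\varepsilon>0$ we have $x_t\in X_t$, and (1) gives $u_t\in U_t$ with
$$F_t(x_t,u_t)\gg F_t(\hat x_t,\hat u_t)+\varepsilon\,(r_{t+1}-r_t,\ y_{t+1})\qquad(t<h).$$
The last $n$ coordinates give $f_t(x_t,u_t)\ge x_{t+1}$. Summing the first coordinates gives $\sum_{t<h}f_t^0(x_t,u_t)>\sum_{t<h}f_t^0(\hat x_t,\hat u_t)$. Since $x_0=\eta$ and $x_h=\hat x_h$, this contradicts Remark 2.1.

*Condition (2) gives $M_tO_t\subset O_{t+1}$ for $t\ge1$.* Take $y$ and $k$ as in (2), and $e=(r,y)$ with $r$ so large that $M_te+k\gg0$. If $z\in O_t$, then $z+\delta e\in O_t$ for small $\delta>0$, and $M_tz\ll M_t(z+\delta e)+\delta k$. So $M_tz\in O_{t+1}$.

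Lemma 3.1 now provides forms $q_t=(\lambda_t,p_t)$ that are negative on $O_t$, and hence nonzero. The identity $q_t=q_{t+1}M_t$ says that $\lambda_t$ is a constant $\lambda^0$ and that $p_t=\lambda^0a_t+p_{t+1}A_t$. Finally, $O_{t+1}$ is stable under addition of the cone $K_t-R_+^{1+n}$, so $q_{t+1}\le0$ on that cone. Thus $q_{t+1}$ has nonnegative coordinates and is nonpositive on $K_t$. □

## 4. The weak principle

From now on, $A_t:=D_xf_t(\hat x_t,\hat u_t)$. The assumptions of this section are conditions (7) and (9) of [4].

- **(3):** For each $t\in N$, $f_t^0$ is Lipschitzian near $(\hat x_t,\hat u_t)$ and Clarke-regular at that point, and $f_t$ is strictly differentiable there.
- **(4):** For each $t\in N_*$, the entries of $A_t$ are nonnegative and its diagonal entries are positive.

As in [4], condition (3) presupposes that the functions are defined near $(\hat x_t,\hat u_t)$. It implies that $f_t$ is Lipschitzian near this point and differentiable at it.

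We recall the definitions from [9, Chapter 2]. If $g$ is Lipschitzian near $z$, the function
$$g^\circ(z;w):=\limsup_{z'\to z,\ \varepsilon\to0+}\frac{g(z'+\varepsilon w)-g(z')}{\varepsilon}$$
is sublinear in $w$. The linear forms below it make up the nonempty set $\partial g(z)$. Regularity means that the one-sided derivative $g'(z;w)$ exists and equals $g^\circ(z;w)$ for all $w$. If $d_U$ is the distance to $U$, the tangent cone at $u\in U$ is the convex cone $\mathcal T_U(u):=\{v:d_U^\circ(u;v)=0\}$. The normal cone $\mathcal N_U(u)$ consists of the linear forms that are nonpositive on $\mathcal T_U(u)$.

**Theorem 4.1** ([4, Theorem 4.1]). *Suppose that $(\hat x_t,\hat u_t)_t$ solves $(\mathcal Q)$ and that (3) and (4) hold. Then one can find $\lambda^0\in R$ and $p_t\in R^{n*}$ $(t\in N_*)$ such that:*

- **(i):** $(\lambda^0,p_1)\ne0$.
- **(ii):** $\lambda^0\ge0$.
- **(iii):** $p_t\ge0$ *for* $t\in N_*$.
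- **(iv):** $p_t\in\partial_xH_t(\hat x_t,\hat u_t,\lambda^0,p_{t+1})$ *for* $t\in N_*$.
- **(v):** $\partial_uH_t(\hat x_t,\hat u_t,\lambda^0,p_{t+1})\cap\mathcal N_{U_t}(\hat u_t)\ne\emptyset$ *for* $t\in N$.

In [4], the subgradients of $f_t^0$ are produced by the multiplier rule and depend on the horizon. Here they are chosen at the start, and any choice works.

*Proof of Theorem 4.1.* Choose $(a_t,b_t)\in\partial f_t^0(\hat x_t,\hat u_t)$. Put $B_t:=D_uf_t(\hat x_t,\hat u_t)$ and
$$K_t:=\{(b_tv,B_tv):v\in\mathcal T_{U_t}(\hat u_t)\}.$$
For $v\in\mathcal T_{U_t}(\hat u_t)$ we have $d_{U_t}(\hat u_t+\varepsilon v)=o(\varepsilon)$, so $U_t$ contains points $u_\varepsilon=\hat u_t+\varepsilon v+o(\varepsilon)$. Since $f_t^0$ is Lipschitzian and regular,
$$f_t^0(\hat x_t+\varepsilon y,u_\varepsilon)\ge f_t^0(\hat x_t,\hat u_t)+\varepsilon(a_ty+b_tv)+o(\varepsilon).$$
Together with the differentiability of $f_t$, this proves (1). By (4), condition (2) holds with $y=(1,\dots,1)$ and $k=0$.

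Theorem 3.2 gives (i)–(iii), the equation $p_t=\lambda^0a_t+p_{t+1}A_t$, and $\lambda^0b_t+p_{t+1}B_t\in\mathcal N_{U_t}(\hat u_t)$. As $\lambda^0\ge0$, the one-sided derivative of $H_t(\cdot,\cdot,\lambda^0,p_{t+1})$ at $(\hat x_t,\hat u_t)$ in any direction $(y,v)$ is at least
$$(\lambda^0a_t+p_{t+1}A_t)\,y+(\lambda^0b_t+p_{t+1}B_t)\,v.$$
Take $v=0$, then $y=0$, and use $g'\le g^\circ$ for the partial functions. The two forms in parentheses therefore belong to $\partial_xH_t$ and $\partial_uH_t$ respectively. This proves (iv) and (v). □

**Remark 4.2.** Condition (4) was used only to find a vector $\gg0$ in the range of $A_t$. Theorem 4.1 therefore holds under this weaker assumption, which is also satisfied by every invertible matrix.

## 5. The strong principle under positivity

For $x\in X_t$ and $x'\in X_{t+1}$, define two subsets of $R\times R^n$:
$$\mathcal A_t(x,x'):=\{(s,w):\exists u\in U_t,\ s\le f_t^0(x,u),\ w=f_t(x,u)-x'\},$$
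$$\mathcal B_t(x,x'):=\{(s,w):\exists(u,v)\in U_t\times R^n,\ s\le f_t^0(x,u),\ v^jw^j\le f_t^j(x,u)-x'^j\text{ for all }j\}.$$
The assumptions of this section are conditions (16) and (17) of [4]. The second is Michel's condition [12], in the form printed in [4].

- **(5):** $F_t(\cdot,u)$ is differentiable on $X_t$ for each $t\in N$ and $u\in U_t$.
- **(6):** $\mathrm{co}\,\mathcal A_t(x,x')\subset\mathcal B_t(x,x')$ for each $t\in N$, $x\in X_t$ and $x'\in X_{t+1}$.

**Theorem 5.1** ([4, Theorem 5.1]). *Suppose that $(\hat x_t,\hat u_t)_t$ solves $(\mathcal Q)$ and that (4), (5) and (6) hold. Then one can find $\lambda^0$ and $(p_t)_{t\ge1}$ satisfying (i)–(iii) of Theorem 4.1 and:*

- **(iv):** $p_t=D_xH_t(\hat x_t,\hat u_t,\lambda^0,p_{t+1})$ *for* $t\in N_*$.
- **(v):** $H_t(\hat x_t,\hat u_t,\lambda^0,p_{t+1})\ge H_t(\hat x_t,u,\lambda^0,p_{t+1})$ *for* $t\in N$ *and* $u\in U_t$.

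The proof in [4] relies on Michel's finite-horizon maximum principle. Here we only change the cone $K_t$.

*Proof of Theorem 5.1.* If $(s,x')\in\mathrm{co}\,F_t(x,U_t)$ and $x'\in X_{t+1}$, then $(s,0)\in\mathrm{co}\,\mathcal A_t(x,x')$. So (6) has the following consequence.

- **(7):** If $x\in X_t$, $x'\in X_{t+1}$ and $(s,x')\in\mathrm{co}\,F_t(x,U_t)$, then $F_t(x,u)\ge(s,x')$ for some $u\in U_t$.

Put $a_t:=D_xf_t^0(\hat x_t,\hat u_t)$, and let $K_t$ be the set of finite sums
$$k=\sum_i\alpha_i\big(F_t(\hat x_t,u_i)-F_t(\hat x_t,\hat u_t)\big),\qquad\alpha_i\ge0,\ u_i\in U_t.$$
Given such a $k$ and $y\in R^n$, set $x:=\hat x_t+\varepsilon y$ and
$$(s,x'):=F_t(x,\hat u_t)+\varepsilon\sum_i\alpha_i\big(F_t(x,u_i)-F_t(x,\hat u_t)\big).$$
By (5), this point equals $F_t(\hat x_t,\hat u_t)+\varepsilon((a_ty,A_ty)+k)+o(\varepsilon)$. For small $\varepsilon>0$ it belongs to $\mathrm{co}\,F_t(x,U_t)$, and $x'$ lies in the open set $X_{t+1}$. Hence (7) gives (1). As before, (4) gives (2). The conclusions of Theorem 3.2 are then exactly (i)–(v). □

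## 6. Strong principles under partial surjectivity

We keep $a_t$ and $K_t$ from Section 5. Let $\pi_t$ be the orthogonal projector onto $N_t:=\mathrm{Ker}A_t^*=(\mathrm{Im}A_t)^\perp$. We consider two further conditions.

- **(8):** For each $t\in N_*$, there is $\rho_t>0$ such that $\pi_t\big(f_t(\hat x_t,U_t)-f_t(\hat x_t,\hat u_t)\big)$ contains $\{w\in N_t:\|w\|=\rho_t\}$.
- **(9):** Condition (6) holds with the equalities $v^jw^j=f_t^j(x,u)-x'^j$ in the definition of $\mathcal B_t$.

Under (9), the control in (7) can be chosen with $f_t(x,u)=x'$.

**Theorem 6.1.** *Assume (5) and (8).*

- **(a):** *If $(\hat x_t,\hat u_t)_t$ solves $(\mathcal Q)$ and (6) holds, then all the conclusions of Theorem 5.1 hold.*
- **(b):** *If it solves $(\mathcal P)$ and (9) holds, then those conclusions hold, except for the sign condition (iii).*

This statement differs from [4, Theorem 6.2] in three ways. It drops the boundedness assumptions (20-ii) and (20-iii) of [4]. It uses $\mathrm{Ker}A_t^*$ where [4] has $\mathrm{Ker}A_t$; the proof in [4] already needs $A_t^*\pi_t=0$. For equations, it uses the equality form of Michel's condition. Examples 6.2 and 6.3 show that neither of the last two changes can be omitted.

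*Proof of Theorem 6.1.* By (8), the cone $\{k':k\in K_t\}$ projects onto all of $N_t$. Therefore:

- **(10):** For $t\in N_*$, every vector of $R^n$ has the form $A_ty+k'$ with $y\in R^n$ and $k\in K_t$.

(a) Condition (1) was checked in Section 5 without using (4), and (10) implies (2). So Theorem 3.2 applies.

(b) Equations leave no slack, so here we use the classical fixed point argument and a qualitative form of the compactness argument of [4]. With $M_t$ as in Section 3, define convex cones by
$$R_0:=(-\infty,0]\times\{0\},\qquad R_{t+1}:=M_tR_t+K_t.$$

We first show that $R_h\neq R^{1+n}$. Suppose otherwise, and let $e_0,\dots,e_n$ be the standard basis. Finitely many controls $u_{t,i}$, $t<h$, suffice to generate all the vectors $\pm e_j\in R_h$. For $\theta=(\beta,(\alpha_{t,i}))$ near $0$, put $x_0:=\eta$ and
$$(s_t,x_{t+1}):=F_t(x_t,\hat u_t)+\sum_i\alpha_{t,i}\big(F_t(x_t,u_{t,i})-F_t(x_t,\hat u_t)\big),$$
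$$\Phi(\theta):=\Big(-\beta+\sum_{t<h}\big(s_t-f_t^0(\hat x_t,\hat u_t)\big),\ x_h-\hat x_h\Big).$$
By (5), $\Phi$ is defined and differentiable near $0$, and $\Phi(0)=0$. The chain rule gives $D\Phi(0)\theta=z_h$, where
$$z_0=(-\beta,0),\qquad z_{t+1}=M_tz_t+\sum_i\alpha_{t,i}\big(F_t(\hat x_t,u_{t,i})-F_t(\hat x_t,\hat u_t)\big).$$
So there are $\theta_j^\pm\ge0$ with $D\Phi(0)\theta_j^\pm=\pm e_j$. Put
$$\sigma(z):=\sum_j\big(\max(z^j,0)\,\theta_j^++\max(-z^j,0)\,\theta_j^-\big).$$
Then $\Phi(\sigma(z))=z+o(\|z\|)$. For small $\delta>0$, the continuous map $z\mapsto z-\Phi(\sigma(z))+\frac\delta2e_0$ sends the closed ball $\|z\|\le\delta$ into itself. By Brouwer's theorem it has a fixed point $z$.

The parameter $\theta=\sigma(z)\ge0$ satisfies $\Phi(\theta)=(\delta/2,0)$, and $\sum_i\alpha_{t,i}\le1$ if $\delta$ is small. By (9), there are $u_t\in U_t$ with $f_t(x_t,u_t)=x_{t+1}$ and $f_t^0(x_t,u_t)\ge s_t$. This path ends at $\hat x_h$ and gains at least $\delta/2$, contrary to Remark 2.1.

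Consequently, the compact set $\Sigma_t$ of unit linear forms that are nonpositive on $R_t$ is nonempty. Let $t\ge1$ and $q=(\lambda,p)\in\Sigma_{t+1}$. The form $qM_t$ is nonpositive on $R_t$. It is also nonzero: otherwise $\lambda=0$, $pA_t=0$ and $pk'\le0$ for all $k\in K_t$, so $p=0$ by (10). Thus $q\mapsto qM_t/\|qM_t\|$ maps $\Sigma_{t+1}$ continuously into $\Sigma_t$.

An inverse sequence of nonempty compact metric spaces and continuous maps has a nonempty inverse limit. Take an element of this limit and rescale its terms successively by positive numbers. We obtain nonzero forms $q_t$, nonpositive on $R_t$, with $q_t=q_{t+1}M_t$. Hence $q_t=(\lambda^0,p_t)$ satisfies (i) and (iv). Conclusions (ii) and (v) follow from $-e_0\in R_t$ and $K_t\subset R_{t+1}$. □

**Example 6.2** (the kernel of $A_t$ cannot be used). Let $X_t=U_t=R^2$ and $\eta=0$, and write $x=(\xi,\zeta)$. Put $f_0(x,u)=u$ and $f_0^0=0$. For $t\ge1$, put
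$$f_t(x,u)=(\zeta+u^1,\,-\zeta^2),\qquad f_t^0(x,u)=t^{2^{t-1}}\zeta .$$
Along any process of $\mathrm{Iad}(0)$, induction gives $f_t^0(x_t,u_t)\le-(t|\zeta_1|)^{2^{t-1}}$ for $t\ge2$. The partial sums are therefore nonpositive if $\zeta_1=0$, and tend to $-\infty$ otherwise. So the zero process solves all six problems.

The data are smooth, and affine in $u$, so (5), (6) and (9) hold. We have $\mathrm{Ker}A_0=R^2$ and $\mathrm{Ker}A_t=R\times\{0\}$ for $t\ge1$, so condition (20) of [4] holds with its set $P_t$ equal to the closed unit ball. Now (v) at $t=0$ and $t=1$ forces $p_1=0$ and $p_2^1=0$. Then (iv) at $t=1$ reads $p_1=(0,\lambda^0)$. Hence $(\lambda^0,p_1)=0$.

**Example 6.3** (condition (6) does not suffice for equations). Let $X_t=R$, $U_t=[-1,1]$ and $\eta=0$. Put $f_t(x,u)=u$ and $f_t^0(x,u)=e^u-e^x-x^2$. On $\mathrm{Adm}(0)$,
$$\sum_{t=0}^hf_t^0(x_t,u_t)=e^{x_{h+1}}-1-\sum_{t=0}^hx_t^2\ \longrightarrow\ -\sum_{t\ge0}x_t^2\in[-\infty,0].$$
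So the zero process solves $(\mathcal P)$ in all three senses. Condition (6) holds with $u=v=1$. Since $A_t=0$, both (8) and condition (20) of [4] hold. But (iv) gives $p_1=-\lambda^0$, and (v) at $t=0$, $u=1$ gives $\lambda^0(e-2)\le0$. With (ii), this again forces $(\lambda^0,p_1)=0$.
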